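# Short Proofs and Corrections of the Risk Bounds for Structured Output Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the two risk bounds that Giguère, Laviolette, Marchand and Sylla (2013) gave for the regression approach to structured output prediction. We derive the more general one, which covers arbitrary reproducing kernel Hilbert spaces, in a few lines from Hoeffding's lemma. Our version corrects a misprinted scale factor, has smaller constants, and has no logarithm of the sample size. The other bound, whose minimizer is ridge regression, cannot be proved as stated, because it is false. We show that the coefficient of its regularizer must grow logarithmically, and we give a short proof that logarithmic growth suffices.

## 1. Introduction

In structured output prediction, a learner must map inputs to objects such as strings, trees or graphs. Computing even one prediction can be a hard combinatorial problem, so it is desirable to train without computing any. Cortes et al. (2007) achieved this by regressing output features on input features. Giguère et al. (2013), hereafter GLMS, supported that approach with two PAC-Bayes bounds, their Theorems 4 and 5. Either could be called their main theorem, so we treat both and keep their numbers.[^1]

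The first bound is false, and we therefore fall short of proving it as printed. Section 3 gives a counterexample and proves a corrected bound, in which the constant $9/8$ becomes a logarithm and $\ln(1/\delta)$ becomes $\ln(e/\delta)$. The order of this logarithm is optimal.

The second bound is the one that GLMS describe as more general. Section 4 proves it under the same hypotheses, with a conclusion stronger than the one their argument gives. Their printed statement misplaces a factor $b-a$, and we show that it has to be moved. Section 4 does not depend on Section 3.

The closest earlier proofs of bounds of the second kind are those of Germain et al. (2011; 2015), who observed that quasi-uniform, or aligned, posteriors need no Kullback-Leibler term. Their arguments, like that of GLMS, go through a PAC-Bayes change of measure and an exponential moment of the binary relative entropy. We need neither. The closest valid results to the first bound that we know of are those of Srebro et al. (2010) and, for vector outputs, Reeve & Kabán (2020). They cover far more general classes, but they rely on covering numbers and local Rademacher complexities, and they pay a cubed logarithm. In contrast, our proof uses one classical trace inequality and pays a single logarithm.

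[^1]: We refer throughout to the conference paper. We have not consulted the later book chapter (Giguère et al., 2014).

## 2. From the Prediction Loss to the Quadratic Loss

The training set $S=(z_1,\dots,z_m)$ consists of examples $z_i=(x_i,y_i)$ drawn independently from a distribution $D$ on $\mathcal X\times\mathcal Y$. The kernels $K_{\mathcal X}$ and $K_{\mathcal Y}$ have feature maps $X$ and $Y$ with values in real Hilbert spaces $\mathcal H_{\mathcal X}$ and $\mathcal H_{\mathcal Y}$. Their dimensions $N_{\mathcal X}$ and $N_{\mathcal Y}$ may be infinite. We make the usual measurability assumptions, and in Section 3 the spaces are separable. Throughout, $\delta\in(0,1)$.

A predictor is a linear operator $\mathbf W:\mathcal H_{\mathcal X}\to\mathcal H_{\mathcal Y}$ of finite Frobenius norm $\|\mathbf W\|$. Its residual on $z=(x,y)$ is
$$r_{\mathbf W}(z)\stackrel{\rm def}{=}\|Y(y)-\mathbf WX(x)\|,$$
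and its prediction $y_{\mathbf W}(x)$ is an output $y$ that minimizes this residual. As in GLMS, the prediction loss $L$ takes values in $[0,1]$ and satisfies $L(y,y')\le\frac12\|Y(y)-Y(y')\|^2$. The prediction risk is
$$R_L(\mathbf W)\stackrel{\rm def}{=}\mathbf E_{(x,y)\sim D}\,L(y_{\mathbf W}(x),y).$$

The following lemma is a variant of the first two lemmas of GLMS, and we use their argument.

**Lemma 1.** *Let $f_{\mathbf W}(z)\stackrel{\rm def}{=}1-e^{-4r_{\mathbf W}(z)^2}$. For every $\mathbf W$ and every $z=(x,y)$, we have $L(y_{\mathbf W}(x),y)\le 2r_{\mathbf W}(z)^2$ and*
$$(1-e^{-2})\,L(y_{\mathbf W}(x),y)\;\le\;f_{\mathbf W}(z)\;\le\;4r_{\mathbf W}(z)^2 .$$

*Proof.* Both $Y(y)$ and $Y(y_{\mathbf W}(x))$ lie within $r=r_{\mathbf W}(z)$ of $\mathbf WX(x)$, so $L\le\frac12(2r)^2$. Since $L\in[0,1]$, concavity gives $(1-e^{-2})L\le1-e^{-2L}\le1-e^{-4r^2}\le4r^2$. □

## 3. Ridge Regression without Gaussian Posteriors

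For $\lambda>0$, consider the inequality
$$R_L(\mathbf W)\le\frac{5e}{e-1}\left[1-e^{-\frac1m\left(2\sum_{i=1}^m r_{\mathbf W}(z_i)^2+\lambda\|\mathbf W\|^2+\ln\frac1\delta\right)}\right].\tag{1}$$
Theorem 4 of GLMS assumes finite-dimensional feature spaces and $K_{\mathcal X}(x,x)=1$ for all $x$. It asserts that, with probability at least $1-\delta$, Inequality (1) holds for all $\mathbf W$ with $\lambda=9/8$.

### 3.1. A Counterexample

A predictor of small norm can misbehave on an input that is absent from the sample. We exploit this with a coupon-collector argument, a familiar source of logarithmic lower bounds (Auer & Ortner, 2007; Hanneke, 2016).

**Theorem 2.** *Let $n\ge3$ and $m=\lfloor\frac12(n-1)\ln n\rfloor$. There is a problem with $N_{\mathcal X}=n+1$, $N_{\mathcal Y}=2$, $K_{\mathcal X}(x,x)=1$ and the zero-one loss in which, with probability at least $1-n^{-1/2}$, some predictor satisfies*
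$$\sum_{i=1}^m r_{\mathbf W}(z_i)^2=0,\qquad\|\mathbf W\|^2=6,\qquad R_L(\mathbf W)=\frac1n .$$

*Proof.* Let $\mathcal X=\{1,\dots,n\}$ and $X(x)=(e_0+e_x)/\sqrt2$, where $e_0,\dots,e_n$ are orthonormal. Let $\mathcal Y=\{0,1\}$ with $Y(0),Y(1)$ orthonormal, so that $\frac12\|Y(y)-Y(y')\|^2$ is the zero-one loss. Under $D$, the input is uniform and the output is always $0$. The predictor
$$\mathbf W_j=\sqrt2\,Y(0)\,e_0^\intercal+\sqrt2\,\big(Y(1)-Y(0)\big)\,e_j^\intercal$$
sends $X(j)$ to $Y(1)$ and every other $X(x)$ to $Y(0)$. It has the three stated properties whenever input $j$ is absent from $S$.

The number $U$ of absent inputs has mean $n(1-1/n)^m\ge ne^{-m/(n-1)}\ge\sqrt n$. The absences of two distinct inputs are negatively correlated, since $1-2/n\le(1-1/n)^2$. Hence $\operatorname{Var}U\le\mathbf EU$, and Chebyshev's inequality gives $\Pr(U=0)\le n^{-1/2}$. □

For this predictor, the right-hand side of (1) is at most $8(6\lambda+\ln\frac1\delta)/m$. Fix $\delta$ and let $n$ grow. A guarantee of the form (1) then requires
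$$\lambda\;\ge\;\frac{m}{48n}-\frac16\ln\frac1\delta\;=\;\Big(\frac1{96}-o(1)\Big)\ln n,\tag{2}$$
where $\ln n\sim\ln m\sim\ln(N_{\mathcal X}N_{\mathcal Y})$. Thus no constant $\lambda$ works, even if a constant is added to $\ln\frac1\delta$. The violation needs a very large $n$, so it refutes the statement without saying anything about practical sample sizes.

The error in the published proof is in Equation (6) of GLMS. That Gaussian integral carries a spurious factor $\sigma^{N_{\mathcal X}N_{\mathcal Y}}$: as $\sigma\to0$, its right-hand side vanishes while its left-hand side does not. Without this factor, the quantity that their proof sets to zero is $N_{\mathcal Y}[2\sigma^2-\frac12\ln(1+4\sigma^2)]$, which is positive for every $\sigma>0$.

### 3.2. The Corrected Risk Bound

For the rest of this section, let
$$d\stackrel{\rm def}{=}\min\{N_{\mathcal X}N_{\mathcal Y},\,2m^2\},\qquad\lambda\stackrel{\rm def}{=}4\ln(d+1).$$

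We apply the feature map of the Gaussian kernel to the predictor itself. Both $f_{\mathbf W}(z)$ and $\|\mathbf W\|^2$ then become quadratic forms in one unit vector, so a supremum over predictors is at most a largest eigenvalue. This feature map is classical (Bargmann, 1961).

We bound the eigenvalue by the method of Ahlswede & Winter (2002). The only result that we quote is the inequality of Golden (1965) and Thompson (1965):
$$\operatorname{tr}e^{A+B}\le\operatorname{tr}(e^Ae^B)\quad\text{for real symmetric matrices }A,B.$$

**Lemma 3.** *Fix examples $z_1,\dots,z_m$ with $\|X(x_i)\|=1$. Let $\xi_1,\dots,\xi_m$ be independent bounded random variables with $\mathbf Ee^{\xi_i}=1$. Then*
$$\mathbf E\exp\,\sup_{\mathbf W}\Big[\sum_{i=1}^m\xi_if_{\mathbf W}(z_i)-\lambda\|\mathbf W\|^2\Big]\le e.\tag{3}$$

*Proof.* We first reduce the dimension. Let $\mathcal E$ be the span of the $X(x_i)$ and $\mathcal F$ the span of the $Y(y_i)$. Fix a subspace $\mathcal G\supseteq\mathcal F$ of $\mathcal H_{\mathcal Y}$ of dimension $\min\{N_{\mathcal Y},2m\}$. For any $\mathbf W$, some linear isometry from $\mathcal F+\mathbf W\mathcal E$ into $\mathcal G$ fixes $\mathcal F$ pointwise. Composing $\mathbf W|_{\mathcal E}$ with this isometry preserves every $r_{\mathbf W}(z_i)$ and does not increase the norm. We may therefore restrict the supremum to maps $\mathcal E\to\mathcal G$. These are matrices with $k\le d$ entries $W_1,\dots,W_k$ in orthonormal bases.

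For $\alpha\in\mathbb N^k$, where $\mathbb N=\{0,1,\dots\}$, write $|\alpha|=\sum_j\alpha_j$. Define $\psi_{\mathbf W}\in\ell_2(\mathbb N^k)$ by
$$\psi_{\mathbf W}(\alpha)=e^{-2\|\mathbf W\|^2}\prod_{j=1}^k\frac{(2W_j)^{\alpha_j}}{\sqrt{\alpha_j!}} .$$
The exponential series gives
$$\langle\psi_{\mathbf W}|\psi_{\mathbf V}\rangle=e^{-2\|\mathbf W-\mathbf V\|^2},\qquad\sum_\alpha|\alpha|\,\psi_{\mathbf W}(\alpha)^2=4\|\mathbf W\|^2.\tag{4}$$

Let $\mathcal A_i=\{\mathbf V:\mathbf VX(x_i)=Y(y_i)\}$, and let $P_i$ be the orthogonal projection onto the closed span of $\{\psi_{\mathbf V}:\mathbf V\in\mathcal A_i\}$. The point of the affine space $\mathcal A_i$ nearest to $\mathbf W$ is
$$\mathbf W'=\mathbf W+\big(Y(y_i)-\mathbf WX(x_i)\big)X(x_i)^\intercal,$$
at distance $r=r_{\mathbf W}(z_i)$. By (4) and Pythagoras' theorem, $\langle\psi_{\mathbf W}|\psi_{\mathbf V}\rangle=e^{-2r^2}\langle\psi_{\mathbf W'}|\psi_{\mathbf V}\rangle$ for all $\mathbf V\in\mathcal A_i$. Hence $P_i\psi_{\mathbf W}=e^{-2r^2}\psi_{\mathbf W'}$, and
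$$\langle\psi_{\mathbf W}|(I-P_i)\psi_{\mathbf W}\rangle=1-e^{-4r^2}=f_{\mathbf W}(z_i).\tag{5}$$

By (4) and (5), the bracket in (3) is the quadratic form of the infinite matrix
$$H=\sum_{i=1}^m\xi_i(I-P_i)-\ln(d+1)\operatorname{diag}(|\alpha|)$$
at the unit vector $\psi_{\mathbf W}$. Let $H_n$ be the finite principal submatrix indexed by $|\alpha|\le n$. Its largest eigenvalue $\mu_n$ is nondecreasing in $n$. Truncating $\psi_{\mathbf W}$ to these indices and letting $n\to\infty$ shows that the supremum in (3) is at most $\lim_n\mu_n$.

The corresponding submatrix $Q_i$ of $I-P_i$ has its eigenvalues in $[0,1]$. For $t\in[0,1]$, Jensen's inequality gives $\mathbf Ee^{t\xi_i}\le1$, so $\mathbf Ee^{\xi_iQ_i}\preceq I$. For every fixed symmetric $A$, the Golden–Thompson inequality then gives
$$\mathbf E\operatorname{tr}e^{A+\xi_iQ_i}\le\operatorname{tr}\big(e^A\,\mathbf Ee^{\xi_iQ_i}\big)\le\operatorname{tr}e^A .$$
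Removing the $m$ independent terms of $H_n$ one at a time, we obtain
$$\mathbf Ee^{\mu_n}\le\mathbf E\operatorname{tr}e^{H_n}\le\sum_{\alpha\in\mathbb N^k}(d+1)^{-|\alpha|}=\Big(1+\frac1d\Big)^k\le e .$$
Monotone convergence completes the proof. □

The risk bound now follows by symmetrization with a negative drift, in the spirit of the offset symmetrization of Liang et al. (2015).

**Theorem 4.** *Suppose that $K_{\mathcal X}(x,x)=1$ for all $x$. The feature spaces may be infinite-dimensional. For any $D$, with probability at least $1-\delta$ over $S\sim D^m$, every predictor $\mathbf W$ satisfies*
$$R_L(\mathbf W)\;\le\;\min\{1,6t\}\;\le\;\frac{5e}{e-1}\big(1-e^{-t}\big),$$
*where*
$$t=\frac1m\Big(2\sum_{i=1}^m r_{\mathbf W}(z_i)^2+4\ln(d+1)\,\|\mathbf W\|^2+\ln\frac e\delta\Big).$$

*Proof.* Independently of $S$ and of each other, let the $\xi_i$ equal $\ln\frac32$ or $\ln\frac12$ with equal probability. Let $\tilde z_i=z_i$ if $\xi_i<0$, and let $\tilde z_i$ be a fresh draw from $D$ otherwise. Given the $\xi_i$, the sample $(\tilde z_1,\dots,\tilde z_m)$ always has law $D^m$, so it is independent of them. Let $\Psi$ be the supremum in (3) for this sample. Lemma 3 gives $\mathbf Ee^\Psi\le e$.

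By Jensen's and Markov's inequalities, $\mathbf E[\Psi\mid S]\le\ln(e/\delta)$ with probability at least $1-\delta$. On the other hand, for every $\mathbf W$,
$$\begin{aligned}\mathbf E[\Psi\mid S]&\ge\frac{m\ln(3/2)}2\,\mathbf E_{z\sim D}f_{\mathbf W}(z)-\frac{\ln2}2\sum_{i=1}^mf_{\mathbf W}(z_i)-\lambda\|\mathbf W\|^2\\&\ge\frac m6R_L(\mathbf W)-2\sum_{i=1}^mr_{\mathbf W}(z_i)^2-\lambda\|\mathbf W\|^2 .\end{aligned}$$
The second line uses Lemma 1 and $\frac12(1-e^{-2})\ln\frac32>0.175>\frac16$. Thus $R_L(\mathbf W)\le6t$, and $R_L(\mathbf W)\le1$ always holds.

Finally, concavity and $1-e^{-1/6}\ge\frac17$ give $\min\{1,6t\}\le7(1-e^{-t})$, and $7<5e/(e-1)$. □

By (2), the coefficient of $\|\mathbf W\|^2$ is optimal up to a constant factor, both as a function of $m$ and as a function of $N_{\mathcal X}N_{\mathcal Y}$.

### 3.3. The Minimizer of the Bound

Minimizing the bound of Theorem 4 amounts to minimizing $C\sum_ir_{\mathbf W}(z_i)^2+\|\mathbf W\|^2$ with $C=1/(2\ln(d+1))$. This is the objective of Cortes et al. (2007). The algorithmic conclusion of GLMS therefore survives, with a different value of $C$.

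## 4. Sample-compression without PAC-Bayes

The kernels are now arbitrary. Fix $\kappa>0$, and let $\mathcal U$ be the set of the $2m^2$ triples $u=(i,j,s)$ with $i,j\in\{1,\dots,m\}$ and $s=\pm1$. Each triple defines the elementary predictor
$$h_u(x)\stackrel{\rm def}{=}\kappa\,s\,K_{\mathcal X}(x_j,x)\,Y(y_i).$$
A distribution $\mathbf q$ on $\mathcal U$ is *quasi-uniform* if $q_{(i,j,+1)}+q_{(i,j,-1)}=1/m^2$ for all $i,j$. It defines a predictor by $\mathbf W_{\mathbf q}X(x)=\sum_uq_uh_u(x)$. Expanding the square gives
$$r_{\mathbf W_{\mathbf q}}(z)^2=\sum_{u,v}q_uq_v\,\ell_{u,v}(z),\qquad\ell_{u,v}(z)\stackrel{\rm def}{=}\langle Y(y)-h_u(x)\,|\,Y(y)-h_v(x)\rangle.\tag{6}$$
Let $R(\mathbf q)$ and $R(\mathbf q,S)$ be the means of this quadratic loss under $D$ and on $S$. By Lemma 1, $R_L(\mathbf W_{\mathbf q})\le2R(\mathbf q)$.

### 4.1. The Risk Bound

The only result that we quote is Hoeffding's lemma (Hoeffding, 1963): a centered random variable $Z$ with values in an interval of length $c$ satisfies $\mathbf Ee^{\eta Z}\le e^{\eta^2c^2/8}$ for all real $\eta$. The use of convexity to handle a mixture of dependent averages comes from the same paper. Conditioning on the examples that define a predictor is the basic device of sample-compression (Littlestone & Warmuth, 1986).

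**Theorem 5.** *Let $a<b$ be constants such that $a\le\ell_{u,v}(z)\le b$ for all $S$, $u$, $v$ and $z$. For any $D$ and any $m\ge1$, with probability at least $1-\delta$ over $S\sim D^m$, every quasi-uniform $\mathbf q$ satisfies*
$$R(\mathbf q)\le R(\mathbf q,S)+(b-a)\left(\frac4m+\sqrt{\frac{\ln(4/\delta)}{2m}}\right).$$

*Proof.* Let $\eta=\sqrt{8m\ln(4/\delta)}$ and
$$\Delta_{u,v}=\sum_{k=1}^m\frac{\mathbf E_{z\sim D}\,\ell_{u,v}(z)-\ell_{u,v}(z_k)}{m(b-a)} .$$
Condition on the at most four examples that define $h_u$ and $h_v$. Their terms contribute at most $4/m$ to this sum. The other terms are independent and centered, and each lies in an interval of length $1/m$. Hoeffding's lemma gives $\mathbf Ee^{\eta\Delta_{u,v}}\le e^{4\eta/m+\eta^2/(8m)}$.

By (6), convexity, and $q_u\le1/m^2$,
$$\exp\Big(\eta\,\frac{R(\mathbf q)-R(\mathbf q,S)}{b-a}\Big)\le\sum_{u,v}q_uq_v\,e^{\eta\Delta_{u,v}}\le\frac1{m^4}\sum_{u,v}e^{\eta\Delta_{u,v}} .$$
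The right-hand side does not depend on $\mathbf q$, and its sum has $4m^4$ terms. By Markov's inequality, it is at most $(4/\delta)\,e^{4\eta/m+\eta^2/(8m)}$ with probability at least $1-\delta$. Take logarithms and divide by $\eta$. □

To compare with GLMS, who assume $m\ge8$, apply the Cauchy–Schwarz inequality:
$$\left(\frac4m+\sqrt{\frac{\ln(4/\delta)}{2m}}\right)^2\le\Big(\frac4m+1\Big)\frac{8+\ln(4/\delta)}{2m}\le\frac{8+\ln(4/\delta)}{2(m-4)} .$$
Theorem 5 therefore implies
$$R(\mathbf q)\le R(\mathbf q,S)+\sqrt{\frac{(b-a)^2}{2(m-4)}\left[20+\ln\frac{8\sqrt m}\delta\right]},\tag{7}$$
which is what the proof of GLMS establishes. That proof exponentiates the *squared* deviation. It consequently needs a comparison of biased and unbiased squared deviations, Pinsker's inequality, the moment bound of Maurer (2004), a change of measure, and an estimate of a Kullback-Leibler divergence. Exponentiating the deviation itself, and bounding the weights pointwise, replaces these five steps with Hoeffding's lemma.

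The statement printed by GLMS has $b-a$ in place of $(b-a)^2$. It follows from (7) when $b-a\le1$, but it cannot hold in general. To see this, take $K_{\mathcal X}\equiv1$, $\kappa=1$, $m=9$, and two equally likely outputs with scalar features $0$ and $c$. We may use $[a,b]=[-4c^2,4c^2]$. The uniform $\mathbf q$ gives $\mathbf W_{\mathbf q}=0$, for which $R(\mathbf q)-R(\mathbf q,S)\ge c^2/18$ with probability $1/2$. The printed deviation term is only linear in $c$, so it fails for $\delta<1/2$ and large $c$.

### 4.2. The Minimizer of the Bound

The deviation term of Theorem 5 is the same for every $\mathbf q$. The bound is thus minimized by a quasi-uniform distribution of least empirical quadratic risk. This is the optimization problem from which GLMS derive their second algorithm, so that derivation is unaffected.

## 5. Conclusion

The sample-compression bound of GLMS, with its scale factor corrected, follows in a sharper form from Hoeffding's lemma, convexity and Markov's inequality. Their ridge regression bound fails for every constant coefficient of the regularizer. It holds with a logarithmic coefficient, also in infinite dimension, and this order cannot be improved. Our counterexample uses a predictor that does not minimize the bound. We leave open whether the original constants are valid for the ridge regression solution alone.
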